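# FRESH-BATCH DECISION TRANSFER UNDER UNKNOWN PREVALENCE: THE OPTIMAL BATCH SIZE UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model upgrade that is certified on the population can still find fewer positives in the next review queue. Certified Rate Matching controls this event only with an external prevalence floor $q_{\min}$ and a batch of order $q_{\min}^{-4}$. We determine how far both requirements can be relaxed. Cases fall into finitely many cells, the positive-class distribution is stable, and a rule may not exceed the reference's review count. The rule must lose positives with probability at most $\delta$ at every prevalence above the floor, and gain positives with probability at least $p$ at the actual prevalence $q$. For nondegenerate cell tables, $q$ below an explicit constant, and $p$ separated from 0 and 1 by a multiple of $\delta$, the smallest sufficient batch size is

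$$\Theta\!\left(\frac1{q_{\min}}\log\Big(1+\log\Big(1+\frac{q_{\min}}{q}B^{p/\delta}\Big)\Big)\right).$$

The constants depend only on the table, and $B$ is the ratio of gross to net gain of the best available swap. A floor is therefore unnecessary, but without one the batch size is $\Theta(B^{p/\delta}/q)$, even with unlimited historical labels and unlabeled traffic. The lower bound rests on an exact integral identity for the probability that a favorable swap loses. The upper bound draws the number of swapped cases from harmonic weights.

## 1 INTRODUCTION

A fraud or moderation team judges an upgrade by the queue it produces. Suppose a candidate keeps the workload unchanged and gains three positives for every two it loses. With enough data, it can be certified as a population improvement. Yet if a batch contains on average 1.5 gained positives and one lost positive, the candidate finds fewer positives than the reference about a quarter of the time. A large batch does not exclude this case, because its positives may be rare.

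*Certified Decision Transfer under Unlabeled Shift* (CDT; Anonymous, 2026) certifies population $F_\beta$ improvement from historical positives and unlabeled traffic. Its certificate, Certified Rate Matching (C-RM), needs no knowledge of target prevalence. Its extension to a realized batch, Proposition D.6, does. That extension assumes a floor $q_{\min}$ and requires order $q_{\min}^{-4}\log(1/\delta)$ cases at a fixed certified margin. The available data cannot supply the floor, since shifted negatives can imitate positives.

We ask how small the floor and the batch can be. The opening example suggests that some floor is indispensable, but a rule can also replace only part of the queue. Swapping $j$ cases is risky mainly at prevalences of order $1/j$. At much smaller prevalences the swap touches no positives, and at much larger ones it almost always gains. A random swap size can spread the risk over these scales. We show that the total risk across scales cannot be reduced, and this determines the batch size.

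Our contributions are:

- **The optimal batch size for every floor.** For workload-respecting rules on a nondegenerate finite table, Theorem 1 gives matching bounds in $q_{\min}$, $q$, $p$ and $\delta$. They range from $\log(p/\delta)/q_{\min}$ with a useful floor to $B^{p/\delta}/q$ without one.
- **An explicit limit on all workload-respecting rules.** An integral identity for two binomials yields a finite-batch bound on the probability of a gain (Theorem 2). It holds even when the positive-class and traffic distributions are known exactly.
- **A rule that attains the limit.** Harmonic Rate Matching preserves the review count on every batch and needs neither $q$ nor $p$. When the two disagreement probabilities among positives are stable, it can be run from C-RM's certification samples with finite-sample validity.

## 2 RELATED WORK

**Certified model replacement.** The closest result is Proposition D.6 of CDT, which gives a sufficient condition and no converse. Improving its power of $q_{\min}$ takes only a standard Chernoff bound. Our main contribution is the behavior as the floor weakens or disappears, together with the converse. Balachandran (2026) proves nearly matching label-complexity bounds for certifying a population risk difference, and Zhang et al. (2026) certify non-regression on slices. Safe policy improvement controls expected return relative to a baseline (Thomas et al., 2015; Laroche et al., 2019). The obstruction studied here concerns realized outcomes and remains when estimation error is zero.

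**Unidentified prevalence.** Positive and unlabeled data bound prevalence from above but not from below (see Blanchard et al., 2010). We use this standard family of indistinguishable targets. CDT's Proposition D.10 also uses indistinguishable targets, but it changes the positive-class distribution and reverses the population ordering. In our family the best swap has positive expected gain at every prevalence.

**Random scales and random walks.** Randomizing over logarithmically many scales is an established device in selective prediction (Drucker, 2013; Qiao and Valiant, 2019), and we borrow it. The harmonic sums we use are classical (Spitzer, 1956; Feller, 1971; van der Hofstad and Keane, 2008). Addona et al. (2011) study the probability that the weaker of two coins produces more heads, as a function of the number of tosses. Our converse needs the integral of that probability over proportional coin biases. We are not aware of an earlier statement of the resulting identity.

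## 3 FRESH-BATCH SETUP AND METHOD

Each case is observed through a cell $X$ in a finite set. The cell determines the reference decision $R(X)\in\{0,1\}$. The basic example is the four-cell table formed by a candidate decision $S$ and $R$; finer score bins are allowed. Let $P_+$ be the stable distribution of $X$ among positives, and let $Q$ be its target marginal, with full support. We call $(P_+,Q,R)$ the *table*. Logarithms are natural.

**Compatible targets.** Define the lift $\ell=P_+/Q$ and $\bar\ell=\max\ell$. For $0<t\le1/\bar\ell$, let $\Pr_t$ describe a batch of $N$ independent cases with

$$X_i\sim Q,\qquad Y_i\mid X_i\sim\mathrm{Bernoulli}\big(t\,\ell(X_i)\big).\tag{1}$$

This target has prevalence $t$, positive-class distribution $P_+$ and marginal $Q$. Historical labels and unlabeled traffic therefore carry no information about $t$. Put

$$a=\max_{R=0}\ell,\qquad b=\min_{R=1}\ell,\qquad \rho=\frac ba,\qquad B=\frac1{1-\rho},\qquad I=\log B.\tag{2}$$

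We assume throughout that the table is *nondegenerate*: $0<b<a$. If $b=0$, some reference cases can be dropped at no risk. If $b\ge a$, no swap has positive expected gain.

In CDT's notation, $u_+,v_+$ are the candidate-only and reference-only probabilities among positives, and $p_{10},p_{01}$ are those in target traffic. If the rates are matched and these two cells attain $a$ and $b$, then $B=u_+/(u_+-v_+)$.

**Rules and realized outcomes.** A *rule* observes the unlabeled batch and selects at most $K=\sum_iR(X_i)$ cases. It may use the table, randomization, and independent side data whose distribution does not depend on $t$. Let $Z$ be the number of positives it selects minus the number the reference selects. If $Z>0$, every realized $F_\beta$ increases. Some realized $F_\beta$ decreases exactly when $Z<0$.

A rule is *$\delta$-safe above $q_{\min}\ge0$* if $\Pr_t(Z<0)\le\delta$ for every positive $t\in[q_{\min},1/\bar\ell]$. Unlike CDT's Proposition D.6, we do not count ties as failures, since without a floor the batch may contain no positives. Keeping the reference is safe, so we also require gains. Let $N^\star$ be the smallest $N$ for which some $\delta$-safe rule has $\Pr_q(Z>0)\ge p$. We take

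$$0\le q_{\min}\le q\le\min\{1/\bar\ell,\ 1/(2a)\},\qquad q>0.\tag{3}$$

**Harmonic Rate Matching (H-RM).** Fix a set $\mathcal A\subseteq\{R=0\}$ to add from and a set $\mathcal D\subseteq\{R=1\}$ to drop from. The rule takes a bound $\rho\in(0,1)$ on the ratio of the precision in $\mathcal D$ to that in $\mathcal A$. It also takes a lower bound $x_0\ge0$ on the precision in $\mathcal A$. Let $n$ be the smaller of the two sets' batch counts. With $I=-\log(1-\rho)$ and $\kappa=(1-\sqrt\rho)^2$, set

$$(w,m)=\begin{cases}(0,\ n),&x_0=0,\\[2pt] \big(\delta e^{\kappa(1-\rho)nx_0/2},\ \lfloor\rho\kappa n/4\rfloor\big),&x_0>0.\end{cases}\tag{4}$$

Give weight $w$ to the full swap $J=n$. Then give weight $\delta/(Ij)$ to $J=j$ for $j=m,m-1,\dots,1$. Stop when the total reaches one, truncating the last weight, and give any remainder to $J=0$. Draw $J$ and replace the first $J$ arrivals in $\mathcal D$ by the first $J$ arrivals in $\mathcal A$.

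## 4 BATCH-SIZE ANALYSIS

We first state the optimal batch size, then give the converse and the guarantee for H-RM. All proofs are in Appendix B.

### 4.1 How large the batch must be

**Theorem 1 (optimal batch size).** For every nondegenerate finite table there is a constant $C$ with the following property. Whenever Equation 3 holds, $\delta>0$ and $C\delta\le p\le1-C\delta$,

$$\frac\Phi C\le N^\star\le C\Phi,\qquad \Phi=\frac1{q_{\min}}\log\Big(1+\log\Big(1+\frac{q_{\min}}qB^{p/\delta}\Big)\Big).\tag{5}$$

At $q_{\min}=0$, $\Phi$ denotes its limit $B^{p/\delta}/q$. H-RM meets both requirements for every $N\ge C\Phi$.

Two regimes follow:

- If $q_{\min}\ge qB^{-p/(2\delta)}$, then $N^\star=\Theta(\log(p/\delta)/q_{\min})$.
- If $q_{\min}\le qB^{-p/\delta}$, then $N^\star=\Theta(B^{p/\delta}/q)$, and the floor saves at most a constant factor.

The constant $C$ does not enter the exponent.

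### 4.2 What every swap costs

Let $U_j\sim\mathrm{Bin}(j,x)$ and $V_j\sim\mathrm{Bin}(j,\rho x)$ be independent. They count the positives added and dropped in the most favorable swap of size $j$, at prevalence $x/a$. Write

$$\psi_j(x)=\Pr(U_j<V_j),\qquad\omega_j(x)=\Pr(U_j>V_j),\qquad\Psi_j(x)=\int_0^x\frac{\psi_j(y)}{y(1-y)}\,dy.$$

**Proposition 1 (area under the loss curve).** For $0<\rho<1$ and $j\ge1$,

$$\Psi_j(1)=\sum_{k=1}^j\frac{\rho^k}k.\tag{6}$$

For $0<x<1$,

$$\omega_j(x)\le\frac{\Psi_j(x)}I+\Big(1+\frac1{2I}\Big)\psi_j(x).\tag{7}$$

The area in Equation 6 increases to $I$. On the log-odds axis, a larger swap moves its risk to smaller prevalences without shrinking it. A safe rule has loss height at most $\delta$ along an axis of effective length $\log(Nq)$. Each unit of gain probability uses area about $I$, which leads to the following bound.

**Theorem 2 (limit on safe gains).** Under Equation 3, suppose a rule has $\Pr_t(Z<0)\le\delta$ for every positive $t\in[q_{\min},q]$. Then

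$$\Pr\nolimits_q(Z>0)\le\delta+\frac\delta I\Big\{\log(1+3aNq)+e^{3aNq_{\min}}+3\Big\}.\tag{8}$$

In particular, without a floor, gain probability $p$ requires $1+3aNq\ge e^{-4}B^{p/\delta-1}$.

The proof does not use finiteness. It applies to continuous scores with bounded lift, with an essential supremum and infimum in Equation 2.

### 4.3 Spreading the risk over swap sizes

**Proposition 2 (safety and power of H-RM).** Suppose the batch is i.i.d., $x=\Pr(Y=1\mid X\in\mathcal A)$ is positive and at least $x_0$, and $\Pr(Y=1\mid X\in\mathcal D)\le\rho x$. Then H-RM satisfies $\Pr(Z<0\mid n)\le\delta$ and

$$\Pr(Z>0\mid n)\ge\min\Big\{1,\ w+\frac\delta I\log\big((m+1)x\big)\Big\}-\delta\Big(2+\frac1I\Big).\tag{9}$$

The rule need not know the table. For the two disagreement cells, the precision ratio is

$$\frac{v_+/p_{01}}{u_+/p_{10}}=\frac{1-\theta_+}{\theta_+}\cdot\frac{\theta_t}{1-\theta_t},\qquad\theta_+=\frac{u_+}{u_++v_+},\quad\theta_t=\frac{p_{10}}{p_{10}+p_{01}}.\tag{10}$$

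These are the two direction parameters in CDT's disagreement factorization. Algorithm 1 in Appendix A replaces them by confidence bounds.

**Corollary 1 (finite certification samples).** Fix $R$ and $S$, and draw independent source-positive, unlabeled target and rollout samples. Suppose $u_+$ and $v_+$ transfer to the target and prevalence is at least $q_{\min}$.

1. Algorithm 1 has $\Pr(Z<0)\le\delta$ at all sample sizes.
2. Suppose also that the table is nondegenerate and the disagreement cells attain $a$ and $b$. After enlarging $C$, Algorithm 1 attains the upper bound of Theorem 1, under that theorem's conditions, once both certification samples have size at least $C\delta^{-2}\log(1/\delta)$.

CDT assumes only that the two capture rates transfer. Our lower bounds also hold under that weaker assumption, since it admits every target in Equation 1. The matching upper bound uses stability of $u_+$ and $v_+$.

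### 4.4 Scope under other guarantees

One might try to avoid the exponential cost by fixing $\beta$, freeing the count, or assuming stable negatives.

**Proposition 3 (one $\beta$ and unrestricted counts).** Fix $\beta>0$ and $0\le q_{\min}\le1/(6\bar\ell)$, and let $\mu=Q(R=1)$. Allow the rule to select any number of cases. Suppose its realized $F_\beta$ falls below the reference's with probability at most $\delta$, at every positive $t\in[q_{\min},1/\bar\ell]$. Then, for a constant $C$ depending only on the table,

$$\Pr(\text{the selection differs from the reference's})\le e^{-\mu N/8}+C\delta\big\{\log N+e^{2\bar\ell Nq_{\min}}\big\}.$$

This covers gates that deploy a frozen threshold, as in CDT. We do not determine the sharp base of the exponential for this criterion.

**Proposition 4 (pure label shift).** Suppose instead that the target marginal is $tP_++(1-t)P_-$, with both class distributions known and $D=\chi^2(P_+\|P_-)<\infty$. Suppose a rule sees $M$ target cases in total, including the batch, and has loss probability at most $\delta$ for every $t\in(0,q]$. Put $Q=qP_++(1-q)P_-$. If this table is nondegenerate and satisfies Equation 3, then Equation 8 holds with $q_{\min}=0$ and with $\delta+q\sqrt{MD/2}$ in place of $\delta$.

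For fixed $\delta$ and rare positives, the limit thus persists while $M=o(q^{-2})$. Tolerating a few missed positives does lower the cost.

**Proposition 5 (tolerating $h$ misses).** Fix a nondegenerate finite table, $q$ satisfying Equation 3, $p\in(0,1)$ and an integer $h\ge0$. Define $N_h^\star$ as $N^\star$, with $q_{\min}=0$, loss event $Z<-h$ and gain event $Z>h$. Then

$$\lim_{\delta\downarrow0}\delta\log N_h^\star=p\sum_{k>h}\frac{\rho^k}k.\tag{11}$$

If $\rho^{h+1}\le\delta$, the full swap between the cells attaining $a$ and $b$ is safe in this sense at every prevalence and batch size.

## 5 A WORKED EXAMPLE

Table 1 describes a rate-matched upgrade that raises recall from .60 to .65. At $q=.02$, population F1 rises from .48 to .52. Here $a=15$, $b=10$ and $B=3$, and C-RM approves with probability tending to one as its samples grow.

Table 1: A four-cell upgrade.

| Selected by | Both | Candidate only | Reference only | Neither |
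|---|---|---|---|---|
| $P_+$ | .50 | .15 | .10 | .25 |
| $Q$ | .02 | .01 | .01 | .96 |

Table 2: Batch sizes at $q=.02$, $\delta=.01$ and $p=.9$, with the table known. Entries are analytic bounds derived in Appendix B.6.

| Setting | Source of the bound | Batch size |
|---|---|---|
| Floor .01, frozen threshold | CDT's condition, $\beta=1$ | requires more than $3.9\times10^{16}$ |
| Floor .01 | Full swap | $10^5$ suffices |
| No floor | Theorem 2, every rule | more than $5\times10^{40}$ is necessary |
| No floor, 11 misses tolerated | Full swap | $10^5$ suffices |

In this example, a guarantee with neither a floor nor a tolerance is out of practical reach. Either concession brings the batch size down to $10^5$.

## 6 CONCLUSION

Under positive-class stability, population certification can ignore prevalence. A guarantee on the realized batch can ignore it too, at a batch size of order $B^{p/\delta}/q$ for workload-respecting rules on nondegenerate finite tables. H-RM attains this order and the optimal order for every floor. Without a floor, its main role is to show that the converse is sharp: it swaps at most $\delta n/I$ pairs on average. Our constants depend on the table, and rollouts that receive target labels along the way are outside the model.

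## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A H-RM ALGORITHM

**Algorithm 1** Harmonic Rate Matching from certification samples

**Require:** fixed $R,S$; source positives; an unlabeled target sample; a fresh batch; risk $\delta\in(0,1)$; floor $q_{\min}\ge0$.

1. Form one-sided Clopper–Pearson bounds $\underline\theta_+,\overline\theta_t,\underline u_+,\overline p_{10}$, each at risk $\delta^2/4$. As in CDT, condition the first two on the disagreement counts.
2. Set $\bar\rho=(1-\underline\theta_+)\overline\theta_t/\{\underline\theta_+(1-\overline\theta_t)\}$, with $\bar\rho=\infty$ if the denominator vanishes. Set $x_0=q_{\min}\underline u_+/\overline p_{10}$.
3. If $\bar\rho\ge1$, return the reference selection.
4. Otherwise run H-RM with $\mathcal A=\{S=1,R=0\}$, $\mathcal D=\{S=0,R=1\}$, ratio $\bar\rho$, precision bound $x_0$ and risk $\delta-\delta^2$.

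## B ADDITIONAL THEORY AND PROOFS

### B.1 The swap walk

Fix $0<x<1$. Let $\xi_i\sim\mathrm{Bernoulli}(x)$ and $\zeta_i\sim\mathrm{Bernoulli}(\rho x)$ be independent, with partial sums $U_j$ and $V_j$. The walk $Z_j=U_j-V_j$ steps up with probability $s$ and down with probability $rs$, where

$$s=x(1-\rho x)\ge(1-\rho)x,\qquad r=\frac{\rho(1-x)}{1-\rho x}\le\rho.$$

Let $\tau_k$ be its first visit to $k$, and put $I_r=-\log(1-r)\le I$. We use three classical facts.

- *Gambler's ruin.* For $k\ge1$, $\Pr(\tau_k<\infty)=1$ and $\Pr(\tau_{-k}<\infty)=r^k$.
- *Hitting time theorem* (van der Hofstad and Keane, 2008). For i.i.d. integer steps at most one and $k\ge1$, $\Pr(\tau_k=i)=(k/i)\Pr(Z_i=k)$.
- *Sparre Andersen–Spitzer formula* (Feller, 1971, Section XII.7). For i.i.d. steps, $\Pr(Z_i>0\text{ for all }i\ge1)=\exp\{-\sum_{i\ge1}\Pr(Z_i\le0)/i\}$.

**Lemma B.1 (walk estimates).** Write $d_j=\omega_j-\psi_j$.

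(a) The probability of no visit to zero at any time $i\ge j$ is $d_j$.

(b) For every integer $k$, $\Pr(Z_j\le k)\le r^{-k/2}e^{-js(1-\sqrt r)^2}\le r^{-k/2}e^{-\kappa sj}$.

(c) For $k\ge1$, $\sum_{i\ge1}\Pr(Z_i=k)/i=1/k$ and $\sum_{i\ge1}\Pr(Z_i=-k)/i=r^k/k$.

(d) $I_rd_j\le\sum_{i=1}^j\psi_i/i\le I_r\{1-(1-s)^j\}$.

(e) $\sum_{i\ge1}\Pr(Z_i\le0)/i=I+\log(1/x)$.

**Proof.** Reflecting paths gives $\Pr(Z_j=-k)=r^k\Pr(Z_j=k)$. Hence $d_j=\mathbb E[1-r^{Z_j};Z_j>0]$, and gambler's ruin gives (a). Markov's inequality and $\mathbb E\,r^{Z_1/2}=1-s(1-\sqrt r)^2$ give (b).

The hitting time theorem and reflection give (c), and also

$$\sum_{i=1}^j\frac{\psi_i}i=\sum_{k\ge1}\frac{r^k}k\Pr(\tau_k\le j).$$

The event $\tau_k\le j$ requires an up-step, which proves the upper bound in (d). For the lower bound, use $\Pr(\tau_k\le j)\ge\Pr(Z_j\ge k)$ and $\sum_{k=1}^zr^k/k\ge I_r(1-r^z)$. The latter holds because the omitted tail is $r^z\sum_{k\ge1}r^k/(k+z)\le r^zI_r$.

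Finally, the walk stays strictly positive with probability $s(1-r)=(1-\rho)x$, which gives (e). ∎

### B.2 The area identity and the converse

**Proof of Proposition 1.** Put $\varphi_i(x)=\Pr(U_{i-1}<V_i)$. We first show that

$$\Psi_j(x)=\sum_{i=1}^j\frac{\varphi_i(x)}i.\tag{12}$$

Let $z_0=\Pr(U_{i-1}=V_{i-1})$ and $z_1=\Pr(U_{i-1}=V_i-1)$. Comparing events gives $\varphi_i-\psi_{i-1}=\rho xz_0$ and $\varphi_i-\psi_i=xz_1$, with $\psi_0=0$. Differentiating in each Bernoulli parameter gives

$$\varphi_i'=i\rho z_0-(i-1)\Pr(U_{i-2}=V_i-1),$$

where the last term is zero for $i=1$. By exchangeability,

$$\begin{aligned}(1-x)(i-1)\Pr(U_{i-2}=V_i-1)&=\mathbb E[i-1-U_{i-1};\,U_{i-1}=V_i-1]\\&=\mathbb E[i-V_i;\,U_{i-1}=V_i-1]=iz_1-i\rho xz_0.\end{aligned}$$

Therefore $x(1-x)\varphi_i'/i=\rho xz_0-xz_1=\psi_i-\psi_{i-1}$. Sum over $i$ and integrate, using $\varphi_i(0)=0$, to obtain Equation 12. Letting $x\uparrow1$ gives Equation 6, because $\varphi_i(1)=\rho^i$.

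Now fix $x\in(0,1)$. For $y\in[x,1)$, Lemma B.1(b) with $k=-1$ gives

$$\psi_j(y)\le\sqrt{\frac{1-y}{1-\rho}}\;e^{-\kappa(1-\rho)xj}.$$

Thus $\Psi_j(1)-\Psi_j(x)\to0$, and $\Psi_j(x)\to I$ as $j\to\infty$. Write $\varphi_i=\psi_i+\gamma_i$, where $\gamma_i=\Pr(Z_i=0,\xi_i=1)$. Equation 12 and Lemma B.1(c) show that $\gamma:=\sum_{i\ge1}\gamma_i/i=I-I_r$.

We next bound the tail

$$\sum_{i>j}\frac{\gamma_i}i=\mathbb E\sum_{i>j}\frac{\mathbf 1[Z_i=0,\xi_i=1]}i.$$

Let $\sigma$ be the first zero at or after time $j$. By the strong Markov property and $1/(\sigma+i)\le1/i$, the terms after $\sigma$ contribute at most $\gamma\Pr(\sigma<\infty)=\gamma(1-d_j)$. A term at $\sigma>j$ requires $\xi_\sigma=1$. The walk then arrives from below, so $Z_j<0$, and this term contributes at most $\psi_j/2$.

It follows that $\sum_{i\le j}\gamma_i/i\ge\gamma d_j-\psi_j/2$. Adding the lower bound in Lemma B.1(d) gives $\Psi_j(x)\ge Id_j-\psi_j/2$, which rearranges to Equation 7. ∎

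**Proof of Theorem 2.** Let $J\le N$ be the number of reference cases the rule drops. It adds at most $J$ cases, and the distribution of $J$ does not depend on $t$. Given the batch and the selection, labels are independent. Added cases have mean at most $ta$, and dropped cases have mean at least $tb$. So $Z$ is conditionally stochastically dominated by $Z_J$ with parameter $ta$.

Put $x=qa\le1/2$. We obtain

$$\mathbb E\,\psi_J(y)\le\delta\quad\text{for positive }y\in[aq_{\min},x],\qquad\Pr\nolimits_q(Z>0)\le\mathbb E\,\omega_J(x).$$

Equation 7 holds trivially at $j=0$, so

$$\Pr\nolimits_q(Z>0)\le\delta+\frac{\mathbb E\,\Psi_J(x)+\delta/2}I.\tag{13}$$

Split the integral at $x_1=\max\{aq_{\min},\,x/(1+3Nx)\}$. The part over $[x_1,x]$ has expectation at most $\delta\log(2x/x_1)\le\delta\{\log2+\log(1+3Nx)\}$.

For the remaining part, Equation 12 and $\varphi_i(x_1)\le i\rho x_1$ give $\Psi_j(x_1)\le j\rho x_1$. Since $1-x_1\ge4^{-x_1}$ for $x_1\le1/2$,

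$$\psi_j(x_1)\ge\Pr(U_j=0,V_j=1)\ge j\rho x_1(1-x_1)^{2j}\ge j\rho x_1e^{-3Nx_1}.$$

Hence $\mathbb E\,\Psi_J(x_1)\le\delta e^{3Nx_1}\le\delta(e^{3aNq_{\min}}+e-1)$. Substitute both parts into Equation 13 and use $\tfrac12+\log2+e-1<3$. ∎

### B.3 Safety and power of H-RM

**Proof of Proposition 2.** Condition on which cases lie in $\mathcal A$ and in $\mathcal D$. Their labels are independent, with a common mean within each set. Raising the mean in $\mathcal D$ to $\rho x$ can only decrease $Z$, so we may take $Z=Z_J$. Assume $x<1$; the case $x=1$ follows by continuity.

*Safety.* By Lemma B.1(d), the harmonic weights contribute loss probability at most $\delta\{1-(1-s)^m\}$. This settles $x_0=0$.

For $x_0>0$, note that $s\le1-\rho/2$, by considering $x\le1/2$ and $x>1/2$ separately. Thus

$$(1-s)^m\ge e^{-ms/(1-s)}\ge e^{-2ms/\rho}\ge e^{-\kappa ns/2}.$$

Lemma B.1(b) and $s\ge(1-\rho)x_0$ give

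$$w\Pr(Z_n\le0)\le\delta e^{-\kappa ns/2}.\tag{14}$$

The two contributions sum to at most $\delta$.

*Power.* Let $H_j=\sum_{i\le j}1/i$, $j_1=\lfloor1/x\rfloor$ and $\epsilon=H_{j_1}-\log(1/x)\ge0$. Weights are allocated from the top. The full-swap weight and the harmonic sizes above $j_1$ therefore receive total probability at least

$$\min\Big\{1,\ w+\frac\delta I(H_m+\log x-\epsilon)\Big\}.$$

From this we subtract the probability of drawing one of these swaps and failing to gain. The full-swap weight contributes at most $\delta$, by Equation 14. Since $\Pr(Z_j\le0)\ge1-jx$, Lemma B.1(e) gives

$$\sum_{j>j_1}\frac{\Pr(Z_j\le0)}j\le I+\log(1/x)-H_{j_1}+j_1x\le I+1-\epsilon.$$

So the harmonic sizes contribute at most $\delta(I+1-\epsilon)/I$. Equation 9 follows from $H_m\ge\log(m+1)$ and $\min\{1,y-z\}+z\ge\min\{1,y\}$ for $z\ge0$. ∎

### B.4 The optimal batch size

**Proof of Theorem 1.** Define

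$$f(y)=\log\frac{\exp(e^y-1)-1}y,\quad f(0)=0,\qquad G(N)=\log(Nq)+f(Nq_{\min}).$$

The function $G$ is strictly increasing on $(0,\infty)$, and $G(\Phi)=Ip/\delta$. Apply $z/2\le\log\{(e^z-1)/z\}\le z$ at $z=y$ and at $z=e^y-1$ to get

$$\tfrac12(e^y-1)\le f(y)\le2(e^y-1).\tag{15}$$

We also use $e^{\lambda y}-1\ge\lambda(e^y-1)$ for $\lambda\ge1$.

*Lower bound.* If a safe rule gains with probability at least $p$, Theorem 2 gives

$$Ip/\delta\le I+4+\log(1+3aNq)+(e^{3aNq_{\min}}-1).$$

If $Nq\le1$, the right side is bounded in terms of the table. This contradicts $p\ge C\delta$ for large $C$. So $Nq>1$. Put $\Lambda=(1+3a)e^{I+4}\ge6a$. The first three terms total at most $\log(\Lambda Nq)$. By Equation 15, the last is at most $f(\Lambda Nq_{\min})$. Hence $G(\Phi)\le G(\Lambda N)$, and $N\ge\Phi/\Lambda$.

*Upper bound.* Run H-RM on cells $\mathcal A,\mathcal D$ attaining $a,b$, with $x_0=aq_{\min}$. It is safe by Proposition 2. Let $\pi=\min\{Q(\mathcal A),Q(\mathcal D)\}$. The multiplicative Chernoff bound gives $\Pr(n<\pi N/2)\le2e^{-\pi N/8}$. When $n\ge\pi N/2$, both cases of Equation 4 satisfy

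$$w\ge\delta(e^{cNq_{\min}}-1),\qquad(m+1)qa\ge cNq,\qquad\text{where }c=\rho(1-\rho)\kappa\pi a/8.$$

Take $N\ge\Lambda'\Phi$ with $c\Lambda'\ge\max\{2/I,\,e^{3I+1}\}$. By Equation 15,

$$w+\frac\delta I\log\big((m+1)qa\big)\ge\frac\delta I\{G(\Phi)+\log(c\Lambda')\}\ge p+\delta\Big(3+\frac1I\Big).\tag{16}$$

If $C\ge3+1/I$, Equation 9 now gives conditional gain probability at least $p+\delta$.

It remains to account for small $n$. The map $z\mapsto\log(1+\log(1+zB^{p/\delta}/q))$ is concave and vanishes at zero, so $\Phi$ decreases in $q_{\min}$. Using $q_{\min}\le q\le1$,

$$\Phi\ge\log(1+Ip/\delta)\ge\min\{1,I\}\log(1+p/\delta).$$

Enlarge $\Lambda'$ so that $\Lambda'\pi\min\{1,I\}\ge16$. Since $p\ge\delta$, this gives $2e^{-\pi N/8}\le\delta/(p+\delta)$. The unconditional gain probability is then at least $p$. Also $\Lambda'\Phi\ge1$, so rounding up costs at most a factor of two. ∎

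**Proof of Corollary 1.** All four bounds cover with probability at least $1-\delta^2$. If a disagreement cell has zero target mass, or neither contains positives, no loss is possible. Otherwise, on the coverage event, the algorithm either keeps the reference or meets the hypotheses of Proposition 2, by Equation 10. The total loss probability is at most $\delta^2+(\delta-\delta^2)$.

For the second claim, we may assume $\delta\le1/4$ by enlarging $C$. Both disagreement cells have positive mass under $P_+$ and $Q$. Clopper–Pearson bounds are at least as tight as Hoeffding bounds. Apply Hoeffding's inequality to the disagreement counts and to the four proportions. For large $C$, with probability at least $1-\delta$,

$$\rho\le\bar\rho<1,\qquad\bar I:=-\log(1-\bar\rho)\le(1+\delta)I,\qquad aq_{\min}/2\le x_0\le aq_{\min}.$$

On this event $\bar\rho$ lies in a fixed compact subset of $(0,1)$, and $(\delta-\delta^2)/\bar I\ge(1-2\delta)\delta/I$. Repeat the upper-bound proof with a smaller $c$. The left side of Equation 16, with the algorithm's parameters, is at least

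$$(1-2\delta)\Big\{p+\frac\delta I\log(c\Lambda')\Big\}\ge p-2\delta+\frac\delta{2I}\log(c\Lambda').$$

For large $\Lambda'$ and $C$, the conditional gain probability is at least $p+3\delta$. The unconditional probability is at least $(p+3\delta)p/(p+\delta)-\delta\ge p$. ∎

### B.5 Other guarantees

**Proof of Proposition 3.** Let the rule select $k$ cases and drop $J$ reference cases. The distribution of $(K,k,J)$ does not depend on $t$. With $N_+\ge1$ positives in the batch, realized $F_\beta$ is $(1+\beta^2)TP/(\beta^2N_++k)$.

Put $t_1=\max\{q_{\min},1/(6\bar\ell N)\}$. Given the batch, at prevalence $t_1$, a specified reference case is the only positive with probability at least $t_1be^{-2\bar\ell Nt_1}$. The event $K<\mu N/2$ has probability at most $e^{-\mu N/8}$. Outside it, every changed selection falls under one of three cases.

*Case 1: $k>K$.* The rule loses whenever the only positive is a reference case. Since $Kt_1\ge\mu/(12\bar\ell)$, this case has probability at most $12\bar\ell\delta e^{2\bar\ell Nt_1}/(\mu b)$.

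*Case 2: $J\ge1/(12\bar\ell t_1)$.* The rule loses whenever the only positive is dropped. This case has probability at most $12\bar\ell\delta e^{2\bar\ell Nt_1}/b$.

*Case 3: $k\le K$ and $2^i\le J<2^{i+1}$, for some $i\ge0$ with $2^i<1/(12\bar\ell t_1)$.* Use $t=1/(12\bar\ell\,2^i)>t_1$, so that $t\bar\ell J\le1/6$. With conditional probability at least $tbJ(1-t\bar\ell)^{2J}\ge\frac23tbJ$, exactly one dropped case and no added case is positive.

Let $W$ count the positives among the $K-J$ retained cases. On the event just described, the rule loses exactly when $W(K-k)<\beta^2N_++k$. Since $k\ge K-J$, it suffices that $WJ\le K-J$. This holds independently with probability at least $5/6$, by Markov's inequality, and surely if $K=J$. The conditional loss probability is thus at least $b/(24\bar\ell)$, so each $i$ has probability at most $24\bar\ell\delta/b$.

There are at most $\log_2N$ such values of $i$. Sum the cases and use $2\bar\ell Nt_1\le2\bar\ell Nq_{\min}+1/3$. ∎

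**Proof of Proposition 4.** Consider Equation 1 with the stated $Q$ and $t\le q$. Its negatives have distribution $(1-\epsilon)P_-+\epsilon P_+$, where $\epsilon=(q-t)/(1-t)\le q$. Its prevalence and positive-class distribution agree with those of the label-shift target at $t$. The Kullback–Leibler divergence per labeled case is therefore at most $\epsilon^2D\le q^2D$. By Pinsker's inequality, $\Pr_t(Z<0)\le\delta+q\sqrt{MD/2}$. The two targets coincide at $t=q$, so Theorem 2 applies. ∎

**Proof of Proposition 5.** Write $L_h=\sum_{k>h}\rho^k/k$.

*Upper bound.* Run H-RM with $x_0=0$ and weights $\delta/(L_hj)$. Lemma B.1(c) gives loss probability at most $\delta$. Parts (c) and (e) give $\sum_j\Pr(Z_j\le h)/j=I+\log(1/(qa))+H_h$ at prevalence $q$. The conditional gain probability is thus at least $\min\{1,\delta H_n/L_h\}-O(\delta)$. Fix $\epsilon>0$ and take $\log N\ge(p+\epsilon)L_h/\delta$. Then $\Pr(n\ge\pi N/2)\to1$, so the gain probability exceeds $p$ for small $\delta$.

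*Lower bound.* Put $\psi_j^h(x)=\Pr(Z_j<-h)$. As in Theorem 2, safety implies $\mathbb E\,\psi_J^h(x)\le\delta$ for $0<x\le qa$. For fixed $\lambda$, $\psi_j^h(\lambda/j)$ converges to

$$g(\lambda)=\Pr\{\mathrm{Poi}(\lambda)-\mathrm{Poi}(\rho\lambda)<-h\},$$

where the two Poisson variables are independent. Given that their total is $i$, their difference is an $i$-step $\pm1$ walk with down-to-up ratio $\rho$. For $i\ge1$, $\int_0^\infty\Pr\{\mathrm{Poi}((1+\rho)\lambda)=i\}\,d\lambda/\lambda=1/i$. The proof of Lemma B.1(c) applies to this walk, so $\int_0^\infty g(\lambda)\,d\lambda/\lambda=L_h$.

Fix $0<\epsilon<L_h$. By bounded convergence, there are $T>1$ and $j_0\ge T/(qa)$ such that

$$\int_{1/(Tj)}^{T/j}\psi_j^h(x)\,\frac{dx}x\ge L_h-\epsilon\qquad\text{for all }j\ge j_0.$$

Integrating the safety constraint gives $(L_h-\epsilon)\Pr(J\ge j_0)\le\delta\log(TN)$. For each $h<j<j_0$, $\Pr(J=j)\le\delta/\psi_j^h(qa)=O(\delta)$. A gain requires $J>h$, so

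$$p\le\frac{\delta\log N}{L_h-\epsilon}+O(\delta).$$

Let $\delta\to0$ and then $\epsilon\to0$ to obtain Equation 11.

The last claim follows from $\Pr(Z_n<-h)\le\Pr(\tau_{-h-1}<\infty)\le\rho^{h+1}$. ∎

### B.6 Calculations for Table 2

**CDT's condition.** At $\beta=1$, Proposition D.6 requires $q_{\min}\Gamma/2>8\eta/(q_{\min}-2\eta)>0$, where $\eta=\sqrt{\log(10/\alpha)/(2N)}$. Give the margin its population value $\Gamma=.03\times.05$ and the batch the whole budget $\alpha=.01$. Then $\eta<9.375\times10^{-9}$, so $N>3.9\times10^{16}$.

**Full swap with a floor.** At $N=10^5$, the Chernoff bound gives $\Pr(n<850)\le2e^{-11.25}$. For $t\in[.01,.04]$, we have $x=15t\in[.15,.60]$. On this range $s(1-\sqrt r)^2$ is increasing and exceeds $.00575$. Lemma B.1(b) gives $\Pr_t(Z\le0)\le e^{-4.88}+2e^{-11.25}<.01$. This bound counts ties as failures, as CDT does.

**No floor.** Theorem 2 gives $1+.9N\ge e^{-4}3^{89}$, so $N>5\times10^{40}$.

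**Tolerance.** Safety follows from $(2/3)^{12}<.01$. At $q=.02$, $s=.24$ and $r=7/12$. For $n\ge850$, Lemma B.1(b) gives $\Pr(Z_n\le11)<.001$.
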